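# The best k points of a convex Pareto front: an iterated logarithm as the threshold of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandwich algorithms represent a convex Pareto front by the convex hull of finitely many points. We study how well such a representation can be chosen when at most $k$ points may be kept and the error is measured additively. Let the number of objectives $p$ be fixed, and consider a multi-objective linear program with a bounded criterion space, or a finite list of points. We give an algorithm, polynomial in the input length and in $k$, whose error is below a prescribed tolerance or at most $(1+o(1))\log^*k$ times the smallest error attainable with $k$ points. Here $\log^*$ is the iterated logarithm. For $p\le3$ the factor is a constant. For every $p\ge5$ the factor is asymptotically optimal: no constant factor is possible unless $\mathrm P=\mathrm{NP}$, and $\log^*k-O(1)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The algorithm rests on an approximate min-max theorem for arbitrary compact criterion spaces. For fixed $p\ge5$, the worst-case gap in this theorem is $(1+o(1))\log^*k$, without any complexity assumption.

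**Keywords:** Convex multi-objective, sandwich algorithm, weighted sum scalarization, polytope approximation, hardness of approximation

## 1 Introduction

A multi-objective (MO) problem has the form

$$\min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t. }x\in\mathcal X,$$

with $p\ge2$ and criterion space $\mathcal Y=f(\mathcal X)$. If the objectives and constraints are linear, it is a multi-objective linear program (MOLP). The Pareto front of an MOLP can have exponentially many vertices, whereas a decision maker can examine only a limited number of solutions.

A sandwich algorithm based on weighted sum scalarization (WSS) minimizes $w^\intercal y$ over $\mathcal Y$ for a sequence of weights $w$. The points it finds span an inner approximation of the front, called the IPS. The rules for choosing weights aim at a small error with few points. This paper asks how close an efficient method can come to the best possible IPS with $k$ points.

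Solanki et al. [2] and Rennen et al. [3] choose each weight greedily, using the distance between the IPS and an outer approximation. Koenen, Balvert and Fleuren [1] modify the criterion space so that fewer optimizations are spent on dominated points, and they compare cheaper distance rules. They prove that the method finds the whole front of an MOLP after finitely many expansions. The quality reached with a limited number of points is evaluated numerically.

Lammel and Küfer [4] prove convergence rates for sandwich algorithms. Daskalakis et al. [5] compare the bi-objective algorithm with the optimum of the instance at hand, and show that it can use an unbounded factor more weighted sums than the number of points needed. Diakonikolas and Yannakakis [6] compute smallest representations for two objectives.

For more objectives, the instance-wise guarantees that we know of enlarge the number of points. In fixed dimension, Clarkson [7] uses $O(k\log k)$ points where $k$ suffice, and Brönnimann and Goodrich [8] use $O(k)$ in dimension three. Agarwal et al. [9] give guarantees of this type for the related regret minimizing sets. For $p\ge3$ we are not aware of an earlier polynomial algorithm that keeps only $k$ points and loses a factor depending on $p$ and $k$ alone.

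The iterated logarithm is known from the asymmetric $k$-center problem. Panigrahy and Vishwanathan [10] and Archer [11] gave algorithms for it, and Chuzhoy et al. [12] proved matching hardness. Diakonikolas and Yannakakis [13] connected it to Pareto approximation without convex combinations. These results do not settle our question. A convex hull covers points that none of its vertices covers, and the hard instances of [12] come with no representation by a bounded number of objectives.

We make three contributions, summarized in Table 1. First, we bound the best $k$-point error in terms of a covering relaxation (Theorem 4.1). Second, we turn this bound into a polynomial algorithm (Theorem 4.2). Third, we prove that both are asymptotically optimal from five objectives on (Theorems 6.1 and 6.2).

*Table 1: Results for a fixed number of objectives.*

| Objectives | Factor achieved | Lower bound |
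|---|---|---|
| $p\le3$ | $O(1)$ | |
| $p=4$ | $(1+o(1))\log^*k$ | left open |
| $p\ge5$ | $(1+o(1))\log^*k$ | $\log^*k-O(1)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ |

Our rounding has the two-phase outline of [10, 11], with geometric lemmas in place of the triangle inequality. The lower bound stacks covering problems as in [12]. Its main new step realizes any number of such layers by rectangles in a single plane. The layout of the rectangles is inspired by Pach and Tardos [14].

## 2 Notation

Let $\mathcal Y\subset\mathbb R^p$ be nonempty and compact. It need not be convex. An MOLP with a bounded front can be given a compact criterion space by the modification of [1], with an upper bound at least the nadir point. Let $\Lambda=\{w\ge0\mid\sum_iw_i=1\}$ be the set of weights. For $w\in\Lambda$, $y\in\mathcal Y$ and finite $S\subseteq\mathcal Y$, define

$$r(w,y)=w^\intercal y-\min_{y'\in\mathcal Y}w^\intercal y',\qquad \gamma_S(w)=\min_{y\in S}r(w,y),$$

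with $\gamma_\emptyset=\infty$. The function $r(\cdot,y)$ is convex and nonnegative, and $r(\cdot,y)-r(\cdot,y')$ is linear. The *cap* $D_t(w)=\{y\in\mathcal Y\mid r(w,y)\le t\}$ is the intersection of $\mathcal Y$ with a halfspace. Put

$$\operatorname{err}(S)=\max_{w\in\Lambda}\gamma_S(w),\qquad \varepsilon_k=\min\{\operatorname{err}(S)\mid S\subseteq\mathcal Y,\ |S|\le k\}.$$

By separation, $\operatorname{err}(S)$ is the least $\varepsilon$ with $\mathcal Y+\varepsilon\mathbf 1\subseteq\operatorname{conv}S+\mathbb R^p_{\ge0}$. Replacing a point of $S$ by an efficient point that dominates it does not increase the error.

All measures have finite support, and $|\mu|$ denotes total mass. We write $[m]=\{1,\dots,m\}$ and $\ln^+x=\max\{0,\ln x\}$. Finally, $\log^*k$ is the number of times that $\log_2$ must be applied to $k$ to obtain a value of at most 1.

## 3 Selecting k points

Section 3.1 outlines the procedure, and Section 3.2 introduces the relaxation on which it is based.

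### 3.1 General steps

For a trial value $\varepsilon$ the procedure is as follows.

0. **Expand the IPS.** Solve weighted sums until its error is a small fraction of $\varepsilon$.
1. **Solve a relaxation.** Distribute mass $k$ such that each cap $D_\varepsilon(w)$ receives mass at least 1.
2. **Fix points.** Exchange units of mass for single points until all remaining weights have heavy caps.
3. **Round the remaining mass.** Cover the remaining weights with too many points, and shrink this cover repeatedly.

### 3.2 The covering relaxation

An *$\varepsilon$-cover* is a measure $\mu$ on $\mathcal Y$ with $\mu(D_\varepsilon(w))\ge1$ for all $w\in\Lambda$. Let $\lambda_k$ be the infimum of all $\varepsilon>0$ for which an $\varepsilon$-cover of mass at most $k$ exists. Clearly $\lambda_k\le\varepsilon_k$.

An *$\varepsilon$-witness* is a probability measure $\pi$ on $\Lambda$ with $\pi\{w\mid r(w,y)\le\varepsilon\}<1/k$ for every $y\in\mathcal Y$. It describes a population of decision makers in which no solution satisfies a fraction $1/k$.

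**Lemma 3.1.** *An $\varepsilon$-witness exists if $0\le\varepsilon<\lambda_k$, and none exists if $\varepsilon>\lambda_k$.*

*Proof.* A witness and a cover of mass at most $k$ would give $1\le\mathbb E_\pi\,\mu(D_\varepsilon(w))<|\mu|/k\le1$. Conversely, suppose that no $\varepsilon$-witness exists. For any finite $U\subset\Lambda$, LP duality gives a measure of mass at most $k$ with $\mu(D_\varepsilon(u))\ge1$ for all $u\in U$. Given $\varepsilon'>\varepsilon$, this is an $\varepsilon'$-cover if $U$ is sufficiently dense, since $r$ is uniformly continuous. Hence $\lambda_k\le\varepsilon$. □

We use the *net theorem* for halfspaces [15, 16]. There is an absolute constant $K\ge4$ with the following property. If $\nu$ is a measure on $\mathbb R^p$ and $x\ge1$, then at most $Kpx\log_2(2x)$ points of its support suffice to meet every closed halfspace of mass at least $|\nu|/x$. For $p\le3$, at most $Kx$ points suffice. For fixed $p$, such sets can be computed deterministically in polynomial time, see [8].

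We also need the usual greedy bound.

**Lemma 3.2.** *Let $|\nu|=\kappa>0$, and let $U$ be a finite set of weights with $\nu(D_t(u))\ge1$ for all $u\in U$. Then at most $\kappa(2+\ln^+(|U|/\kappa))$ points suffice to meet all these caps.*

*Proof.* We may assume $U\ne\emptyset$, so $\kappa\ge1$. By averaging, some point lies in at least a fraction $1/\kappa$ of the caps not yet met. After $\lceil\kappa\ln^+(|U|/\kappa)\rceil$ such choices, at most $\kappa$ caps remain. Choose one point for each. □

## 4 Methodology

Sections 4.1 and 4.2 provide the tools for steps 2 and 3. Section 4.3 combines them, and Section 4.4 adds step 0.

We use one classical fact twice. Let $Q\subseteq\Lambda$ be nonempty and compact, and let $v_1,\dots,v_s\in Q$ span a simplex of maximum volume in the affine hull of $Q$. Then $s\le p$, and by Cramer's rule every $w\in Q$ satisfies

$$w=\sum_i\alpha_iv_i,\qquad\sum_i\alpha_i=1,\qquad|\alpha_i|\le1.\tag{1}$$

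### 4.1 Exchanging mass for points

**Lemma 4.1.** *If $D_1(w)\cap D_1(u)\ne\emptyset$ and $\theta\in[0,1]$, then for all $y\in\mathcal Y$,*

$$(1-\theta)r(w,y)+\theta r(u,y)\le r((1-\theta)w+\theta u,y)+1.$$

*Proof.* The difference between the two sides does not depend on $y$, and the inequality holds at a common point of the two caps. □

**Lemma 4.2.** *Let $Q\subseteq\Lambda$ be nonempty and compact. Suppose that any $p+1$ or fewer caps $D_a(u)$ with $u\in Q$ have a common point. Then some $y^*\in\mathcal Y$ satisfies $r(u,y^*)\le(p+1)a$ for all $u\in Q$.*

*Proof.* Take $v_1,\dots,v_s$ as in (1), and let $y^*$ be a common point of their caps. For $u=\sum_i\alpha_iv_i\in Q$, let $z$ lie in these caps and in $D_a(u)$. Then

$$r(u,y^*)=r(u,z)+\sum_i\alpha_i\big(r(v_i,y^*)-r(v_i,z)\big)\le a+pa.\qquad\square$$

**Lemma 4.3.** *For $M\ge2$ there is a number $T=O(p^3\ln^2M)$, depending only on $p$ and $M$, with the following property. Given a 1-cover $\mu$, there are a set $F\subseteq\mathcal Y$ and a measure $\nu$ with $|F|+|\nu|\le|\mu|$ such that*

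$$\gamma_F(w)>T\quad\Longrightarrow\quad\nu(D_1(w))\ge1\ \text{ and }\ \nu(D_T(w))\ge M.$$

*Proof.* Put

$$J=\lceil(p+1)\ln M\rceil,\quad\theta=1/J,\quad a=4J(J+1),\quad b=(p+1)a,\qu T=4(b+J).$$

Let $s_J=1$ and $s_j=(s_{j+1}+1)/(1-\theta)$ for $0\le j<J$. Since $(1-\theta)^J\ge1/4$, we have $1\le s_j\le4(J+1)$.

Start with $F=\emptyset$ and $\nu=\mu$. We maintain that $\nu$ is a restriction of $\mu$, that $|F|+|\nu|\le|\mu|$, and that

$$\gamma_F(u)>b\quad\Longrightarrow\quad\nu(D_1(u))\ge1.\tag{2}$$

We are done unless there is a weight $w_0$ with $\gamma_F(w_0)>T$ and $\nu(D_T(w_0))<M$. In that case we construct a sequence $w_0,w_1,\dots$ as follows.

Given $w_j$, let $Z_j=D_{s_j}(w_j)$. Let $Q_j$ be the set of weights $u$ for which $D_1(u)\cap D_1(w_j)$ contains a point of the support of $\mu$. This set is compact and contains $w_j$. For $j<J$ and $u\in Q_j$, define

$$Z(u)=D_{s_{j+1}}((1-\theta)w_j+\theta u).$$

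Lemma 4.1 gives $Z(u)\subseteq Z_j\cap D_a(u)$. If some $u\in Q_j$ has $\nu(Z(u))\le\frac p{p+1}\nu(Z_j)$, set $w_{j+1}=(1-\theta)w_j+\theta u$. Otherwise, stop.

The sequence stops at an index $j<J$. Indeed, Lemma 4.1 gives $\gamma_F(w_{j+1})\ge(1-\theta)\gamma_F(w_j)-1$, so every term satisfies $\gamma_F(w_j)>T/4-J=b$. By (2), $\nu(Z_j)\ge\nu(D_1(w_j))\ge1$. If $w_J$ were defined, we would have $\nu(Z_J)<Me^{-J/(p+1)}\le1$.

At the last index, each set $Z(u)$ misses less than a fraction $1/(p+1)$ of the mass of $Z_j$. Any $p+1$ of these sets therefore intersect. Lemma 4.2 yields a point $y^*$ with $r(u,y^*)\le b$ for all $u\in Q_j$.

Add $y^*$ to $F$, and delete from $\nu$ its mass on $D_1(w_j)$, which is at least 1. A weight that still has $\gamma_F(u)>b$ is not in $Q_j$, so its cap $D_1(u)$ has lost no mass. All invariants are preserved, and the process ends after at most $|\mu|$ rounds. □

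### 4.2 Test weights

A point serves infinitely many weights. The next lemma shows that, in order to replace the point, it suffices to serve a bounded number of them.

**Lemma 4.4.** *Let $y\in\mathcal Y$ and $E\ge0$, let $q$ be a positive integer, and put $Q=\{w\in\Lambda\mid r(w,y)\le E\}$. There is a set $U\subseteq Q$ of at most $(3pq)^p$ test weights such that for each $w\in Q$ some $u\in U$ satisfies*

$$r(w,z)\le(1+1/q)\,(r(u,z)+E)\qquad\text{for all }z\in\mathcal Y.$$

*Proof.* The set $Q$ is compact and convex, and we may assume that it is nonempty. Take $v_1,\dots,v_s$ as in (1). Let $U$ consist of the points of $Q$ of the form $\frac q{q+1}\sum_i\beta_iv_i$, where $\sum_i\beta_i=1+1/q$ and $\beta_2,\dots,\beta_s\in[-1,1]$ are multiples of $1/(pq)$. Then $|U|\le(2pq+1)^{p-1}$.

Given $w=\sum_i\alpha_iv_i\in Q$, obtain $\beta_2,\dots,\beta_s$ by rounding $\alpha_2,\dots,\alpha_s$ upwards. The total increase is below $1/q$, so $\beta_1\ge\alpha_1$ as well. Hence $w'=q\sum_i(\beta_i-\alpha_i)v_i$ lies in $Q$, and $u=(qw+w')/(q+1)$ lies in $U$.

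The function $A=r(\cdot,z)-r(\cdot,y)+E$ is affine, and $0\le r(\cdot,z)\le A\le r(\cdot,z)+E$ on $Q$. Since $A(w')\ge0$, we have $A(w)\le(1+1/q)A(u)$, which proves the claim. □

### 4.3 An approximate min-max theorem

For a sufficiently large absolute constant $C_0$, define

$$\Gamma_p(k)=\begin{cases}C_0&\text{if }p\le3,\\ \log^*k+C_0\,p^3\log_2^2(p+\log^*k)&\text{if }p\ge4.\end{cases}$$

**Theorem 4.1.** *For every nonempty compact $\mathcal Y\subset\mathbb R^p$ and every integer $k\ge1$,*

$$\lambda_k\le\varepsilon_k\le\Gamma_p(k)\,\lambda_k.$$

*In particular, for each $\varepsilon>0$, either $k$ points achieve error at most $\Gamma_p(k)\varepsilon$ or an $\varepsilon$-witness exists.*

*Proof.* The last sentence follows from Lemma 3.1. By scaling, it suffices to turn a 1-cover of mass at most $k$ into at most $k$ points with error at most $\Gamma_p(k)$.

If $p\le3$, apply Lemma 4.3 with $M=K$. By the net theorem, at most $|\nu|$ points meet all caps of $\nu$-mass at least $K$. Together with $F$, they have error at most $T$.

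For general $p$, put

$$\ell=\log^*k,\qquad q=(\ell+1)(\ell+2),\qquad c=2+p\ln(3pq),\qquad M=2Kc,$$

and apply Lemma 4.3. Call a weight *remaining* if $\gamma_F(w)>T$. If no weight is remaining, return $F$. Otherwise $\kappa=|\nu|\ge1$, and we may add at most $\kappa$ points. Define

$$E_0=1,\qquad E_{j+1}=(1+1/q)(E_j+1),\qquad E^*=(1+1/q)(E_\ell+T).$$

Let $x_0=k$ and $x_{j+1}=\max\{1,\log_2x_j\}$, so that $x_\ell=1$. We construct sets $S_0,\dots,S_\ell$ with $|S_j|\le Kcx_j\kappa$ such that

$$\gamma_{S_j}(w)\le E_j\quad\text{or}\quad\gamma_F(w)\le E^*\qquad\text{for every }w\in\Lambda.\tag{3}$$

The net theorem provides $S_0$, because each remaining weight has $\nu(D_1(w))\ge1$ and $\log_2(2\kappa)\le k$.

Given $S_j$ with $j<\ell$, collect the test weights of all its points, with $E=E_j$. Use Lemma 3.2 to find a set $S_{j+1}$ that meets $D_1(u)$ for every remaining test weight $u$. Since $Kc\ge8$ and $K\ge4$,

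$$|S_{j+1}|\le\kappa\,(c+\ln(Kc)+\ln x_j)\le Kcx_{j+1}\kappa.$$

To verify (3), let $\gamma_{S_j}(w)\le E_j$, and let $u$ be the test weight assigned to $w$ by Lemma 4.4. If $u$ is remaining, then $\gamma_{S_{j+1}}(w)\le E_{j+1}$. If not, then $\gamma_F(w)\le(1+1/q)(T+E_j)\le E^*$.

Apply the same step once more to $S_\ell$, now with the measure $\nu/M$ and the caps $D_T(u)$. This gives a set $S$ with $\operatorname{err}(F\cup S)\le E^*$ and

$$|S|\le\frac\kappa M\,(c+\ln(Kc)+\ln M)\le\kappa.$$

Thus $|F\cup S|\le k$. Finally, $E_\ell\le(\ell+1)(1+1/q)^\ell$ and

$$(1+1/q)^{\ell+1}\le e^{1/(\ell+2)}\le\frac{\ell+2}{\ell+1}.$$

Hence $E^*\le\ell+2+2T$, where $T=O(p^3\log^2(p+\ell))$. □

### 4.4 A polynomial algorithm

For a finite list of points and fixed $p$, the relaxation and the above rounding take polynomial time, see Appendix A. To handle an MOLP, we need a short list that represents it.

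A finite set $S$ divides $\Lambda$ into polytopes, one for each $y\in S$, consisting of the weights for which $y$ is best in $S$. We call their vertices the *vertex weights* of $S$. On each polytope $\gamma_S$ is convex, so $\operatorname{err}(S)$ is attained at a vertex weight.

Koenen et al. [1, Lemma 4.2] bound the number of expansions by showing that no face is used twice. We need an approximate version, in which classes of weights take the place of faces. Similar logarithmic cells appear in the Hilbert geometry of polytopes [17].

**Lemma 4.5.** *Suppose that $r\le R$ everywhere, $\varepsilon_k\le\varepsilon$ with $\varepsilon>0$, and $0<\delta\le1$. Let $(w^1,y^1),\dots,(w^m,y^m)$ satisfy $r(w^j,y^j)=0$ and $r(w^j,y^i)>3\delta\varepsilon$ for $i<j$. With $\zeta=\varepsilon/(p(R+\varepsilon))$,*

$$m\le(k+p)^{p^2}(1+1/\delta)\big(1+\log_{1+\delta}(1+1/\zeta)\big)^p.$$

*Proof.* Fix an optimal set of at most $k$ points. Each of its polytopes has at most $(k+p)^{p-1}$ vertices. Every weight $w$ lies in the polytope of some point $y^*$, and is a convex combination $\sum_{i=1}^p\alpha_iv_i$ of vertices of that polytope. Classify $w$ by $y^*$, the tuple $(v_i)$, the integers $\lfloor\log_{1+\delta}(1+\alpha_i/\zeta)\rfloor$, and the integer $\lfloor r(w,y^*)/(\delta\varepsilon)\rfloor$. The number of classes is at most the stated bound.

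Let $w$ and $w'$ be in the same class, and let $r(w,y)=0$. The affine function $A=r(\cdot,y)-r(\cdot,y^*)+\varepsilon$ has values in $[0,R+\varepsilon]$ at the $v_i$, and $A(w)\le\varepsilon$. Since $\alpha_i'\le(1+\delta)\alpha_i+\delta\zeta$, we obtain $A(w')\le A(w)+2\delta\varepsilon$. Therefore

$$r(w',y)\le r(w',y^*)-r(w,y^*)+2\delta\varepsilon\le3\delta\varepsilon.$$

So the weights $w^j$ lie in different classes. □

**Theorem 4.2.** *Fix $p$. Let $\mathcal Y$ be a finite list of rational points, or the nonempty bounded criterion space of a rational MOLP. Given $k\ge1$ and a rational $\eta>0$, a deterministic algorithm finds a set $S$ of at most $k$ efficient points with*

$$\operatorname{err}(S)\le\max\{\eta,\ (\Gamma_p(k)+3)\,\varepsilon_k\}.$$

*Its running time is polynomial in $k$ and in the encoding length of the instance and $\eta$.*

*Proof.* Let $\Gamma=\lceil\Gamma_p(k)\rceil$ and $\delta=1/(10\Gamma)$. We give a trial procedure that either returns at most $k$ points with error at most $(\Gamma+1)\varepsilon$, or correctly reports $\varepsilon_k>\varepsilon$. For a finite list, solve the relaxation at level $\varepsilon$, and round if its mass is at most $k$.

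For an MOLP, compute a bound $R$ from the ranges of the objectives. Start with a set $S'$ consisting of one WSS solution. While a vertex weight has $\gamma_{S'}(w)>3\delta\varepsilon$, add the image of a basic optimal solution for $w$. If the bound of Lemma 4.5 is exceeded, report $\varepsilon_k>\varepsilon$. Otherwise, polynomially many WSS LPs give $\operatorname{err}(S')\le3\delta\varepsilon$.

Let $\mathcal Y'$ be the list of convex combinations of at most $p+1$ points of $S'$ with coefficients that are multiples of $\delta/(p(p+1))$. It has polynomial size and contains $S'$. For each $y\in\mathcal Y$, there is a convex combination $\tilde y$ of at most $p+1$ points of $S'$ with $\tilde y\le y+3\delta\varepsilon\mathbf 1$. Round all coefficients except a largest one downwards, and add the remainder to that one. No coefficient grows by more than a factor $1+\delta$. The resulting point $y'\in\mathcal Y'$ thus satisfies

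$$r(w,y')\le(1+\delta)(r(w,y)+3\delta\varepsilon)\qquad\text{for all }w\in\Lambda.$$

Measuring $r$ relative to $\mathcal Y'$ decreases it by an amount between 0 and $3\delta\varepsilon$. Hence, if $\varepsilon_k\le\varepsilon$, the list $\mathcal Y'$ has a $(1+7\delta)\varepsilon$-cover of mass at most $k$. If it has none, report $\varepsilon_k>\varepsilon$. If it has one, rounding gives at most $k$ points whose error in $\mathcal Y$ is at most $\Gamma(1+7\delta)\varepsilon+3\delta\varepsilon\le(\Gamma+1)\varepsilon$.

Try $\varepsilon=(1+\delta)^j\eta/(\Gamma+1)$ for $j=0,1,\dots$. A success occurs after polynomially many trials. The first success has $j=0$ or $\varepsilon<(1+\delta)\varepsilon_k$, which gives the stated bound. Finally, replace each point by an efficient point that weakly dominates it. □

## 5 Instances

We now construct instances with five objectives. Section 5.1 translates layered families of rectangles into criterion spaces. Sections 5.2 and 5.3 build such families from a Boolean formula.

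### 5.1 From rectangles to objectives

Let $Z$ be a finite set of *leaves* with two linear orders. A *box* is the intersection of an interval of the first order with an interval of the second. A *configuration of depth $L$* is an indexed family $\mathcal B$ of boxes, each with a level in $[L]$, in which the boxes of level $L$ are the singletons, one for each leaf. Other boxes may be empty or repeated.

Let $\tau(\mathcal B)$ be the least number of its boxes with union $Z$. A *ladder* assigns nonnegative masses to the boxes, such that every box of level $j\ge2$ is contained in boxes of level at least $j-1$ whose masses sum to at least 1. It is *integral* if all masses are integers.

**Lemma 5.1.** *From a configuration of depth $L$ one can compute in polynomial time a finite list of points in $\mathbb R^5$ with the following properties. They hold both when $\mathcal Y$ is the list and when $\mathcal Y$ is its convex hull.*

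1. *A ladder of mass at most $k-1$ implies $\lambda_k\le1$. If the ladder is integral, then $\varepsilon_k\le1$.*
2. *If $\tau(\mathcal B)>k$, then $\varepsilon_k>L-1$.*

*Proof.* Put $H=8L^2|\mathcal B|$. Discard the empty boxes, and add $Z$ itself as a box of level 0. For a box $B$, let $a_i$ and $b_i$ be the smallest and largest rank of its leaves in order $i$, and let

$$c(B)=(a_1,\ |Z|-b_1,\ a_2,\ |Z|-b_2).$$

Then $B\subseteq B'$ if and only if $c(B')\le c(B)$. The list consists of the points

$$y(B)=\big(H^{2c_1(B)},\dots,H^{2c_4(B)},0\big)-\operatorname{level}(B)\,\mathbf 1.$$

If $B\subseteq B'$ and $\operatorname{level}(B')\ge\operatorname{level}(B)-1$, then $y(B')\le y(B)+\mathbf 1$. Every weighted sum is minimized at a listed point. So a ladder, together with unit mass on the box of level 0, gives a 1-cover. This proves part 1.

For part 2, let $\operatorname{err}(S)\le L-1$. Write each $y\in S$ as a convex combination $\sum_B\alpha_By(B)$, and assign to $y$ a box of positive level with the largest coefficient among such boxes. We show that the assigned boxes cover $Z$.

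For a leaf $z$, take $w_i=H^{-2c_i(\{z\})-1}$ for $i\le4$, and let $w_5$ complete the sum to 1. Then $w^\intercal y(\{z\})=4/H-L$, so some $y\in S$ has $w^\intercal y\le-1/2$. Let $\alpha_+$ be its total coefficient on boxes of positive level, and $\alpha_{\rm out}$ its total coefficient on boxes not containing $z$. Each box of the latter kind has $c_i(B)>c_i(\{z\})$ for some $i$. Hence

$$H\alpha_{\rm out}-L\alpha_+\le w^\intercal y\le-1/2.$$

It follows that $\alpha_+\ge1/(2L)$ and $\alpha_{\rm out}<L/H$. The box assigned to $y$ has coefficient at least $1/(2L|\mathcal B|)>L/H$, so it contains $z$. Thus $|S|\ge\tau(\mathcal B)$. □

Minimizing over the convex hull of the list is an MOLP whose decision space is a simplex. Repeating the last objective extends the lemma to every $p\ge5$.

### 5.2 Label cover

We use the following standard consequence of the PCP theorem and parallel repetition [18, 19, 20]. There is a constant $c_0>0$ such that, given a 3SAT formula $\varphi$ of size $n\ge2$ and an integer $s\ge1$, one can construct in time $n^{O(s)}$ a bipartite graph with left degree $3^s$ and right degree $5^s$, with a surjection $[7^s]\to[2^s]$ on each edge. A labeling satisfies an edge if this map sends the left label to the right label. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $2^{-c_0s}$.

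Let $U$ be the left side and $\Sigma=[7^s]$. A *constraint* is an ordered pair of edges, possibly equal, with a common right endpoint. Its *ends* are the left endpoints $u,u'$. A pair $(a,a')\in\Sigma^2$ is *consistent* for it if the two maps send $a$ and $a'$ to the same label. The set $\mathcal E$ of constraints has size $15^s|U|$, and each constraint has a consistent pair. Moreover:

- **(P1)** If $U'\subseteq U$ has density $\beta$, then at least a fraction $\beta^2$ of the constraints has both ends in $U'$. This follows from regularity and the Cauchy–Schwarz inequality.
- **(P2)** If $\varphi$ is satisfiable, one labeling of $U$ is consistent for all constraints.
- **(P3)** If $\varphi$ is unsatisfiable, then for any $g,g':U\to\Sigma$, the pair $(g(u),g'(u'))$ is consistent for at most a fraction $2^{-c_0s}$ of the constraints. To see this, label the left side by $g$, and label each right vertex by the image of $g'$ along a random incident edge.

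### 5.3 Adding a level

The next lemma places many copies of a configuration in one plane and adds a new level of leaves. Relative to the number of copies, a ladder becomes only slightly more expensive. For an unsatisfiable formula, a cover becomes only slightly cheaper.

**Lemma 5.2.** *There is an absolute integer constant $C\ge1$ with the following property. Given $\varphi$, an integer $d\ge2$ and a configuration $(Z,\mathcal B)$ of depth $L$, one can construct a configuration $(Z',\mathcal B')$ of depth $L+1$ and an integer $N\ge d$ such that:*

1. *a ladder of $\mathcal B$ of mass $m$ gives a ladder of $\mathcal B'$ of mass $N(m+|Z|/d)$, which can be taken integral if the given ladder is integral and $\varphi$ is satisfiable;*
2. *if $\varphi$ is unsatisfiable, then $\tau(\mathcal B')\ge N(\tau(\mathcal B)-|Z|/d)$;*
3. *$|Z'|\le2^{d^C}N|Z|$ and $N|\mathcal B|\le|\mathcal B'|\le(n|\mathcal B|)^{d^C}$, and the construction time is polynomial in the last bound.*

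*Proof.* **Construction.** Choose $s=O(\log d)$ with $2^{-c_0s}\le1/(128d^6)$ and $|\Sigma|\ge d$. Put

$$q=|\Sigma|^2,\qquad h=1024\,d^4q,\qquad\Omega=[d]^\Sigma,\qquad V=U\times\Omega.$$

The set $\Omega$ plays the role of the biased long code in hardness proofs for covering. Identify $V$ with $\{1,\dots,|V|\}$ in the cyclic group $G$ of order $2|V|+1$, so that $V$, $-V$ and $\{0\}$ are disjoint.

For a constraint $e$ with ends $u,u'$, list all its consistent pairs as $(a_1,a_1'),\dots,(a_q,a_q')$, with repetitions. Define $V(e)=\{u,u'\}\times\Omega$ and

$$V_j(e)=\{(u,\omega)\mid\omega(a_j)=1\}\cup\{(u',\omega)\mid\omega(a_j')=1\}.$$

Let $X=G\times Z$. A *state* is a word $\xi\in X^h$. For $t\in G$, the bijection $\sigma_i^t$ of $X^h$ adds $t$ to the $G$-component of letter $i$. An *$e$-walk* consists of a state $\xi^0$ and at most $h$ steps

$$t_1,t_2,\ldots\in\{0\}\cup V(e)\cup(-V(e)).$$

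Its successive states are $\xi^i=\sigma_i^{t_i}\xi^{i-1}$. The walk *reaches stage $j$* if its steps have a subsequence in $V_1(e)\times\dots\times V_j(e)$. For each $e$ and each $e$-walk of length $h$ that reaches stage $q$, the set $Z'$ contains $16d^2h|\Omega|$ leaves, all carrying this walk.

A *slot* is a triple $(i,\xi,v)\in[h]\times X^h\times V$. A walk *uses* the slots $(i,\xi^{i-1},t_i)$ for which $t_i\in V$. A *copy* is a class of slots that differ only in the $Z$-component of letter $i$, and we identify its slots with $Z$. The number of copies is

$$N=h|V||X|^h/|Z|\ge d.$$

For each copy and each $B\in\mathcal B$, the family $\mathcal B'$ contains the set of new leaves that use a slot of this copy belonging to $B$. This set keeps the level of $B$. The singletons of $Z'$ are added at level $L+1$.

Order $Z'$ in the first way by the final state $\xi^h$, read lexicographically from left to right. Compare letters by their $G$-component and then by the first order of $Z$. Order $Z'$ in the second way by the initial state $\xi^0$, read from right to left, using the $G$-component and then the second order of $Z$. Break ties arbitrarily.

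The sets in $\mathcal B'$ are boxes for these orders. Indeed,

$$\xi^{i-1}=(\xi^h_1,\dots,\xi^h_{i-1},\xi^0_i,\dots,\xi^0_h).$$

Consider $B=I_1\cap I_2$, where $I_1$ and $I_2$ are intervals of the two orders. Take a copy with position $i$, step $v$, and $G$-component $g$ in letter $i$. A new leaf belongs to the corresponding set exactly when both of the following hold:

- $\xi^h$ has a prescribed prefix of length $i-1$, followed by a letter in $\{g+v\}\times I_1$;
- $\xi^0$ has a prescribed suffix of length $h-i$, preceded by a letter in $\{g\}\times I_2$.

Each condition defines an interval of the respective order.

**Part 3.** We have $|Z'|\le16d^2h|\Omega||\mathcal E||X|^h(4|\Omega|+1)^h$, and hence

$$|Z'|\le16d^2\,15^s(4|\Omega|+1)^h\,N|Z|.$$

Here $15^s$, $h$ and $\log|\Omega|$ are $d^{O(1)}$, and $|U|=n^{O(\log d)}$. Together with $|\mathcal B'|=N|\mathcal B|+|Z'|$, this gives the bounds.

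**Part 1.** Put the given ladder in every copy. Containments within a copy are preserved, so only the new singletons need attention. The boxes of level $L$ correspond to the $N|Z|$ slots. Each new leaf uses at least $q\ge d$ slots, so it suffices to add mass $1/d$ to every slot.

If $\varphi$ is satisfiable, take a labeling $g$ as in (P2). Instead add mass 1 to each slot $(i,\xi,(u,\omega))$ with $\omega(g(u))=1$. These form a fraction $1/d$ of the slots. For every $e$, the pair $(g(u),g(u'))$ equals some $(a_j,a_j')$. Each $e$-walk that reaches stage $q$ has a step in $V_j(e)$, and therefore uses a selected slot.

**Part 2.** Suppose that $\mathcal S\subseteq\mathcal B'$ covers $Z'$ and $|\mathcal S|<N(\tau(\mathcal B)-|Z|/d)$. In each copy, $\mathcal S$ selects some members of $\mathcal B$. Call a slot *open* if it belongs to none of the members selected in its copy. A copy with $x$ selected members has at least $\tau(\mathcal B)-x$ open slots, because adding their singletons gives a cover of $Z$. So at least a fraction $1/d$ of all slots is open. We show in three steps that too many new leaves use only open slots.

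*Step 1: open slots are available for many constraints.* Fix $(i,\xi)$. Call $u\in U$ *rich* if the slot $(i,\xi,(u,\omega))$ is open for at least a fraction $1/(2d)$ of all $\omega$. Call a label $a$ of $u$ *blocked* if this slot is open for less than a fraction $1/(16d^2)$ of those $\omega$ with $\omega(a)=1$.

A rich vertex has fewer than $4d^2$ blocked labels. Otherwise, its fraction of open slots would be less than

$$(1-1/d)^{4d^2}+4d^2\cdot\frac1d\cdot\frac1{16d^2}\le\frac1{2d}.$$

Choose $g$ and $g'$ independently, by giving each rich vertex a random blocked label if it has one. By (P3), the constraints that have two rich ends and a consistent pair of two blocked labels form a fraction of at most $(4d^2)^22^{-c_0s}\le1/(8d^2)$.

On average over $(i,\xi)$, the rich vertices have density at least $1/(2d)$. By (P1) and convexity, both ends are rich for at least a fraction $1/(4d^2)$ of the triples $(e,i,\xi)$. Call a triple *good* if every consistent pair of $e$ contains a label that is not blocked at its end. We conclude that at least a fraction $1/(8d^2)$ of the triples is good.

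*Step 2: good triples enlarge the reachable sets.* Fix $e$. Let $A_{i,j}$ be the set of final states of $e$-walks of length $i$ that use only open slots and reach stage $j$. These sets decrease with $j$. Since a zero step uses no slot, they increase with $i$, and $A_{i,0}=X^h$.

Fix $i\in[h]$ and $j\in[q]$. Write $A=A_{i-1,j}$, $A'=A_{i,j}$ and $\Delta_{i,j}=|A'\setminus A|$. For $v\in V_j(e)$, let $\sigma=\sigma_i^v$ and

$$W_v=\{\xi\in A_{i-1,j-1}\setminus A\mid(i,\xi,v)\text{ is open}\}.$$

The step $v$ gives $\sigma W_v\subseteq A'\setminus\sigma A$. The step $-v$ uses no slot, so $\sigma^{-1}A\subseteq A'$. Therefore

$$|W_v|\le|A'\setminus A|+|A\setminus\sigma A|=\Delta_{i,j}+|\sigma^{-1}A\setminus A|\le2\Delta_{i,j}.\tag{4}$$

Average (4) over all $v=(u,\omega)$ with $\omega(a_j)=1$. It follows that $a_j$ is unblocked at $u$ for at most $32d^2\Delta_{i,j}$ states in $A_{i-1,j-1}\setminus A$. The same holds for $a_j'$ at $u'$. Hence at most $64d^2\Delta_{i,j}$ of these states give a good triple.

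*Step 3: counting.* Every state outside $A_{h,q}$ lies in $A_{i-1,j-1}\setminus A_{i-1,j}$ for some $j$. Also, $\sum_i\Delta_{i,j}\le|X|^h$ for each $j$. The fraction of pairs $(i,\xi)$ that are good for $e$ is thus at most

$$\frac{|A_{h,q}|}{|X|^h}+\frac{64d^2q}h=\frac{|A_{h,q}|}{|X|^h}+\frac1{16d^2}.$$

By Step 1, the average of $|A_{h,q}|$ over $e$ is at least $|X|^h/(16d^2)$. Counting the leaves that carry each walk, at least

$$h|\Omega||\mathcal E||X|^h\ge h|V||X|^h=N|Z|$$

new leaves use only open slots. Each of them is covered by $\mathcal S$ only through its own singleton. So $|\mathcal S|\ge N|Z|\ge N\tau(\mathcal B)$, a contradiction. □

Repeating the construction costs one exponential per level.

**Lemma 5.3.** *Fix an integer $a\ge1$. There is an increasing computable sequence of integers $\rho_L$ with $\log^*\rho_L\le L+O_a(1)$ and the following property. Given $\varphi$ and $L\ge2$, one can construct in time $n^{O(\rho_L)}$ a configuration $\mathcal B$ of depth $L$ and a positive integer $k\le n^{\rho_L}$ such that:*

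1. *there is a ladder of mass at most $k-1$, which can be taken integral if $\varphi$ is satisfiable;*
2. *if $\varphi$ is unsatisfiable, then $\tau(\mathcal B)>ak$.*

*Proof.* Let $\rho_1=8a+2C+2$ and $\rho_{j+1}=2^{\rho_j^{2C+1}}$. Then $\sum_j1/\rho_j\le1/(4a)$. The numbers $u_j=\rho_j^{2C+2}$ satisfy $u_{j+1}\le2^{u_j}$, which gives the bound on $\log^*\rho_L$.

Start with one leaf and its singleton, which has $\tau=1$ and a ladder of mass 0. Pass from depth $j$ to depth $j+1$ by Lemma 5.2 with $d=\rho_j^2$. Let $P_j$ be the product of the numbers $N$ used to reach depth $j$, with $P_1=1$. By induction, part 3 gives

$$|Z_j|\le\rho_jP_j,\qquad P_j\le|\mathcal B_j|\le n^{\rho_j}.$$

In particular, $|Z_j|/d\le P_j/\rho_j$. By parts 1 and 2, the final ladder has mass at most $P_L/(4a)$, and $\tau(\mathcal B_L)\ge3P_L/4$ if $\varphi$ is unsatisfiable. Since $P_L\ge8a$, the choice $k=\lfloor P_L/(2a)\rfloor$ has the required properties. □

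## 6 Results

Section 6.1 shows that the factor of Theorem 4.2 is asymptotically optimal for $p\ge5$. Section 6.2 does the same for Theorem 4.1.

### 6.1 Hardness of approximation

**Theorem 6.1.** *Fix $p\ge5$. The following statements hold both for finite lists of points and for MOLPs with a bounded criterion space, with $k$ given in unary.*

1. *For all fixed integers $a,b\ge1$, it is NP-hard to distinguish $\varepsilon_k\le1$ from $\varepsilon_{ak}>b$.*
2. *There is a constant $c_1$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial algorithm always returns at most $k$ points with error at most*

$$\max\{1,\log^*k-c_1\}\cdot\max\{1,\varepsilon_k\}.$$

*Proof.* By Lemmas 5.1 and 5.3, a satisfiable formula gives $\varepsilon_k\le1$, and an unsatisfiable formula gives $\varepsilon_{ak}>L-1$. For part 1, take $L=b+1$. The reduction is then polynomial.

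For part 2, take $a=1$. For large $n$, let $L$ be the largest integer with $\rho_L\le\log_2\log_2n$. The reduction takes time $n^{O(\log\log n)}$. By maximality, $\log^*n\le L+O(1)$. Since $k\le n^{\log_2\log_2n}$, we also have $\log^*k\le L+O(1)$. Choose $c_1$ such that $\log^*k-c_1\le L-1$ always holds.

An algorithm with the stated guarantee would return a set with error at most $L-1$ exactly when $\varphi$ is satisfiable. This error can be evaluated in polynomial time at the vertex weights of the set. □

### 6.2 The gap of the relaxation

**Theorem 6.2.** *There is a constant $c_2$ such that, for every $p\ge5$ and every sufficiently large $k$, some MOLP with $p$ objectives and a bounded criterion space satisfies*

$$\lambda_k>0\qquad\text{and}\qquad\varepsilon_k\ge(\log^*k-c_2)\,\lambda_k.$$

*Consequently, for fixed $p\ge5$, the supremum of $\varepsilon_k/\lambda_k$ over compact criterion spaces with $\lambda_k>0$ is $(1+o(1))\log^*k$.*

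*Proof.* Fix one unsatisfiable formula, of constant size $n$, and let $a=1$. Take the largest $L$ with $n^{\rho_L}\le k$. Then $L\ge\log^*k-O(1)$. Lemma 5.3 gives a configuration and an integer $k'\le k$, with a ladder of mass at most $k'-1$ and with $\tau>k'$.

Append $k-k'$ leaves at the end of both orders. Each belongs only to its own singleton, which receives mass 1. The ladder now has mass at most $k-1$, and $\tau>k$. Lemma 5.1 gives $\lambda_k\le1$ and $\varepsilon_k>L-1$. Theorem 4.1 gives $\lambda_k>0$ and the matching upper bound. □

## 7 Discussion

A WSS sandwich algorithm followed by a selection step finds $k$ points whose error is within a very slowly growing factor of the best possible, up to a prescribed tolerance. From five objectives on, no choice of weights or distance rule can make this factor constant in polynomial time unless $\mathrm P=\mathrm{NP}$. By Theorem 6.1, allowing a constant factor more points does not help.

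The proofs have three further consequences. First, for a compact set in $\mathbb R^m$, take the $2m$ objectives $(y,-y)$. The error then equals the Hausdorff distance between the convex hulls in the maximum norm. Theorems 4.1 and 4.2 therefore apply to inscribed polytopes with $k$ vertices.

Second, the points selected by an integral ladder dominate every listed point up to 1, without convex combinations. For finite lists, Theorem 6.1 therefore also holds when each point must be approximately dominated by a single selected point.

Third, one application of Lemma 5.2 to a single leaf shows that covering points by a minimum number of given axis-parallel rectangles in the plane has no polynomial constant-factor approximation unless $\mathrm P=\mathrm{NP}$. Chan and Grant [21] proved APX-hardness results for this problem.

Several limitations remain. We have not determined whether a constant factor is possible for $p=4$. The constants in $\Gamma_p(k)$ and the degree of the running time are large, so the algorithm is not yet a practical replacement for that of [1]. The guarantee concerns the number of points kept, and the number of WSS LPs solved is only shown to be polynomial. Finally, the hard instances have objective ranges that are exponentially larger than the error of interest.

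## Appendix

### A Implementation details

Let $\mathcal Y$ be a finite rational list and let $p$ be fixed. The steps of Theorem 4.1 can be carried out in polynomial time as follows.

- For rational $t$, the cap $D_t(w)$ is constant on each face of the arrangement in $\Lambda$ of the hyperplanes $w^\intercal(y-y')=t$, with $y,y'\in\mathcal Y$. A rational point in every face can be found in polynomial time. The covering relaxation is therefore an LP of polynomial size.
- The searches for $w_0$ and $u$ in Lemma 4.3 are searches over such arrangements, for $u$ together with the substitution $w=(1-\theta)w_j+\theta u$. Each step multiplies the encoding length by at most a constant depending on $p$. There are $J=O_p(\log M)$ steps before the sequence restarts, so all lengths remain polynomial.
- The sets $Q$ to which (1) is applied are unions of polynomially many polytopes. The volume of a simplex is convex in each vertex, so a maximum can be found by enumerating tuples of polytope vertices. The point $y^*$ of Lemma 4.2 is then found by scanning the list.
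- The test weights form an explicit grid. The initial net is computed as in [8], and all later sets come from the greedy procedure of Lemma 3.2.
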